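# Tracking Moving Targets under Relative Gradient Errors: Minimax Dynamic Regret without Strong Convexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** An agent pursuing a moving target often measures gradients with an error proportional to their size. For smooth convex losses on a compact domain, existing dynamic regret bounds require this relative error to be absent or unbiased. This paper determines what can be achieved when it is biased, at any level $0<\nu<1$ and in any fixed dimension $n\ge2$. Inexact online gradient descent then has linear regret even for a stationary target, yet tracking remains possible. Over $K$ rounds, with path length $W$ and cumulative additive error $E$, the minimax dynamic regret is of order
$$K^{1-1/m}+K^{m/(m+1)}(W+E)^{1/(m+1)}.$$
If the error bound holds surely, then $m=n-1$. If it holds only in mean square, there is a sharp threshold $\nu_n=\Theta(n^{-1/2})$, with $m=n-1$ below it and $m=n$ above it. The upper and lower bounds match up to constants for $m\ge2$, and up to logarithmic factors for $m=1$.

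**Index Terms:** Time-varying optimization, dynamic regret, relative gradient error, minimax rates.

## I. Introduction

Target tracking can be posed as an online convex problem in which the target is the minimizer of the current loss. Bedi, Sarma and Rajawat [1] analyzed inexact online gradient descent (IOGD) for this problem. Their gradient error has an additive part and a part of relative size $\nu$. Under quadratic growth, they allow both parts to be biased. For general convex losses on a compact domain, their class $\mathsf P_2$, they require either $\nu=0$ or zero-mean errors.

This paper asks what the best algorithm can do in the remaining case. Such errors arise, for instance, when a bearing sensor is off by a few degrees in an unknown and changing direction.

The answer is governed by the dimension $m$ of the set in which the adversary can hide the target. An arbitrarily small rotation of the gradients hides it in a hyperplane. Random errors above a critical level hide it in the whole domain. We give an elimination algorithm which shows that the adversary can do no better.

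Sec. II formulates the problem, and Sec. III presents the algorithm. Upper and lower bounds are developed in Secs. IV and V, and their implications in Sec. VI.

### A. Related work

Dynamic regret goes back to [2]. For smooth losses with vanishing gradients at their minimizers, exact gradients give regret $\mathcal O(1+W_K)$ [3]; see [4] for problem-dependent refinements. Additive errors under strong convexity are treated in [5].

The closest online result on biased relative errors is that of Syed, Dall'Anese and Hu [6]. It assumes a curvature lower bound $\mu>0$ and requires $\nu<2\mu/(L+\mu)$, a range that disappears for $\mathsf P_2$. Offline studies such as [7], [8] concern a single fixed objective. To our knowledge, no sublinear bound was known for $\mathsf P_2$ with a fixed biased relative error.

Several ingredients have precedents. Planar search with hints that exclude a cone was studied in [9], with a stationary target and truthful hints. Saving one dimension by splitting a grid into chains is familiar from searching monotone arrays [10]. Multiscale partitions are standard for Lipschitz bandits [11], and exponents of the form $1-1/m$ occur in Lipschitz contextual search [12]. Appendix C uses a betting supermartingale, as in [13].

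**Table I.** Dynamic regret for $\mathsf P_2$, with $\Phi_m$ defined in (3).

| Reference | Gradient error | Regret |
|---|---|---|
| [3] | none | $\mathcal O(1+W_K)$ |
| [1] | biased, $\nu=0$ | $\mathcal O(1+\sqrt{KE_K}+W_K)$ |
| [1] | zero mean | $\mathcal O(1+E_K+W_K)$ |
| This work | biased, sure bound, $0<\nu<1$ | $\Theta(\Phi_{n-1})$ † |
| This work | biased, mean square, $0<\nu<\nu_n$ | $\Theta(\Phi_{n-1})$ † |
| This work | biased, mean square, $\nu_n<\nu<1$ | $\Theta(\Phi_n)$ |

† Up to logarithmic factors when $n=2$.

**Notations:** The unit sphere of $\mathbb R^n$ is $\mathbb S$, its uniform distribution is $\sigma$, and $b_1,\dots,b_n$ is the standard basis. Write $\mathbb S_+=\{q\in\mathbb S:\langle q,b_n\rangle\ge0\}$. Positive constants $c,C$, and those implied by $\mathcal O$ and $\Theta$ in regret bounds, depend only on $n$ and $\nu$.

## II. Problem Formulation

### A. System model

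Let $\mathcal X\subset\mathbb R^n$, $n\ge2$, be compact and convex with diameter at most $R$. In round $k$, the learner plays $x_k\in\mathcal X$. The adversary sees $x_k$ and selects a convex loss $f_k$, a minimizer $x_k^\star\in\mathcal X$, and a number $\varepsilon_k\ge0$. The learner observes only
$$g_k=p_k+e_k,\qquad p_k:=\nabla f_k(x_k).$$
Its dynamic regret is $\mathbf{Reg}_K=\sum_{k=1}^K(f_k(x_k)-f_k(x_k^\star))$.

### B. Parameter variations and error bounds

As in [1], let $W_K=\sum_{k=2}^K\|x_k^\star-x_{k-1}^\star\|$ and $E_K=\sum_{k=1}^K\varepsilon_k$. The adversary must keep $W_K\le W$ and $E_K\le E$. Let $\mathbb E_k$ and $\mathbb P_k$ be conditional on everything determined before $e_k$ is drawn, including $f_k$. Fix $\nu\in(0,1)$. We consider the error model of [1] and its worst-case form.

**A1. Mean-square error bound:** $\mathbb E_k\|e_k\|^2\le\varepsilon_k^2+\nu^2\|p_k\|^2$.

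**A1′. Sure error bound:** $\|e_k\|^2\le\varepsilon_k^2+\nu^2\|p_k\|^2$.

The level at which the two models separate comes from a coupling problem. Let $\chi_n$ be the supremum of the numbers $\chi$ for which there is a random pair $(U,q)$ with
$$U\sim\sigma,\qquad q\in\mathbb S_+,\qquad \mathbb E[\langle U,q\rangle\mid q]\ge\chi\quad\text{a.s.}\tag{1}$$
Define $\nu_n:=\sqrt{1-\chi_n^2}$. Appendix A shows that
$$\frac1{2\sqrt n}\le\nu_n\le\sqrt{\frac2n},\qquad 0.57<\nu_2<0.78.\tag{2}$$

### C. Problem statement

We seek the minimax value of $\mathbb E[\mathbf{Reg}_K]$. With $L$ the smoothness constant in (A2) below, put
$$V=\frac WR+\frac E{LR},\qquad \Phi_m=K^{1-1/m}+K^{m/(m+1)}V^{1/(m+1)}.\tag{3}$$
Assume $V\le K$, since the regret is already linear at $V=K$. The algorithm and all proofs are rescaled so that $L=R=1$.

## III. Proposed Algorithm and Assumptions

The following regularity conditions, taken from [1], hold throughout.

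**A2. Lipschitz continuity:** $\nabla f_k$ is $L$-Lipschitz on $\mathcal X$.

**A3. Vanishing gradient:** $\nabla f_k(x_k^\star)=0$.

Together with convexity, they give
$$0\le f_k(x_k)-f_k(x_k^\star)\le\langle p_k,x_k-x_k^\star\rangle\le\|p_k\|\le\|x_k-x_k^\star\|\le1.\tag{4}$$

The algorithm has a parameter $m\in\{n-1,n\}$. For $m=n$, it uses only the norms $\|g_k\|$. For $m=n-1$, it also rules out directions, using the following object.

### A. Certificates

A *certificate* is a function $H:\mathbb R^n\times\mathbb S\to\mathbb R$ with three properties.

- **(H1)** $H(\cdot,w)$ is 1-Lipschitz and positively homogeneous of degree one, and $H(Og,Ow)=H(g,w)$ for all orthogonal $O$.
- **(H2)** $\int H(g,w)\,d\sigma(w)=-5\gamma\|g\|$ for some $\gamma>0$.
- **(H3)** $\mathbb E H(\tilde g,w)\ge0$ whenever $\langle p,w\rangle\ge0$ and $\tilde g-p$ obeys the error bound in force, with gradient $p$ and $\varepsilon=0$.

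Thus the true direction from the target to the agent scores nonnegatively in expectation, while some direction always scores negatively. Property (H1) implies $|H(g,w)|\le\|g\|$. Applying it to the planar rotation that takes $w$ to $w'$ also gives
$$|H(g,w)-H(g,w')|\le\|g\|\,\|w-w'\|.\tag{5}$$

**Lemma 1.** *A certificate exists under (A1′) for every $\nu<1$, and under (A1) for every $\nu<\nu_n$.*

The proof is in Appendix A. When $m=n-1$, fix a certificate and a finite $\gamma$-net $\mathcal N$ of $\mathbb S$, and let $M=|\mathcal N|$.

### B. Cubes and chains

Given a resolution $\rho\le1$, set $h_j=2^j\rho$ and $\ell=\lceil\log_2(\sqrt n/\rho)\rceil$. Enclose $\mathcal X$ in a root cube of diameter $h_\ell$ and subdivide it dyadically. Cubes of *level* $j$ have diameter $h_j$, for $0\le j\le\ell$. Keep only cubes that meet $\mathcal X$, and fix a point $x_Q\in Q\cap\mathcal X$ in each.

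For $w\in\mathcal N$, tile $w^\perp$ by a grid of cells of diameter $h_j$. Two level-$j$ cubes belong to the same *$w$-chain* if their integer coordinates agree modulo a constant $P$ and their points $x_Q$ project to the same cell. Order each chain by increasing $\langle w,x_Q\rangle$.

Suppose $Q'$ precedes $Q$ in a $w$-chain and $\|y-x_{Q'}\|\le2h_j$. The component of $x_Q-y$ orthogonal to $w$ has norm at most $3h_j$. Its component along $w$ is at least $((P-1)/\sqrt n-3)h_j$. We fix $P$ large enough that this forces
$$\left\|\frac{x_Q-y}{\|x_Q-y\|}-w\right\|\le\gamma.\tag{6}$$
The number of level-$j$ chains, over all $w\in\mathcal N$, is at most $C_1h_j^{1-n}$ for a constant $C_1$.

### C. Traversals

The algorithm maintains a set of *active* cubes. A level-$j$ *traversal* visits the active level-$j$ cubes in depth-first order, playing $x_Q$ repeatedly during the visit to $Q$. Each such round is said to be *inside* $Q$ and inside every ancestor of $Q$.

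With $\beta_0$ a sufficiently large constant, a level-$j$ traversal uses the parameters
$$\beta_j=\beta_0(j+1)^2,\qquad \eta_i=\frac1{\beta_j(i+1)^2},\qquad D_i=\frac{h_{j+i}}{\eta_i^3}\qquad(0\le i\le\ell-j).$$

*Abandonment.* Suppose round $k$ is inside a cube of level $j+i$. Let $A$ be the sum of the observed norms over the earlier rounds of this traversal inside that cube. If
$$\|g_k\|>\eta_i(A+D_i),\tag{7}$$
the cube is *abandoned*: all active cubes in it are deactivated, and the visit ends.

When no cube is abandoned, the visit is governed by one of two rules. Let $S$ be the sum of the observed norms during the visit so far, including the current round.

*Thinning.* The visit to $Q$ ends once $S\ge D_0$. Then $Q$ *reports* a direction $w\in\mathcal N$ that minimizes $\sum H(g_k,w)$ over the visit. At the end of the traversal, this report deactivates the immediate predecessor of $Q$ in its $w$-chain, if there is one. Predecessors are taken among the cubes that were active when the traversal began.

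*Holding.* The visit ends once $S>\beta_0\rho t$, where $t$ is the number of its rounds.

> **Algorithm 1: Tracking by elimination** (stopped after $K$ rounds)
>
> For passes $r=1,2,\dots$:
> 1. Build the cubes with $\rho=\rho_r:=(r/K)^{1/m}$, and activate the root.
> 2. For $j=\ell,\dots,0$:
>    - if $j<\ell$, replace the active cubes by their children;
>    - if $m=n-1$, run $2M+2$ thinning traversals at level $j$.
> 3. Run one holding traversal at level $0$.

The algorithm is deterministic and does not know $W$ or $E$. Every pass uses at least one round, so $\rho_r\le1$.

## IV. Regret Bounds for $\mathsf P_2$

The analysis has two steps. First, a pass is cheap whatever the feedback. Second, a pass is unlikely to finish unless the adversary spends some of its budget.

Let $\Lambda=1$ if $m\ge2$, and $\Lambda=\log^{10}(2K)$ if $m=1$. The following lemmas are proved in Appendices B and C.

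**Lemma 2.** *A finished or unfinished pass with resolution $\rho$ and $t$ rounds satisfies*
$$\sum_k\min\{\|g_k\|,1\}\le C(\Lambda\rho^{1-m}+\rho t).$$

**Lemma 3.** *Let $V_r$ be the sum of $\varepsilon_k+\|x_k^\star-x_{k-1}^\star\|$ over pass $r$, where $x_0^\star=x_1^\star$. Conditionally on the history at its start, pass $r$ finishes with $V_r\le\rho_r/8$ with probability at most $1/2$.*

It is convenient to remove the additive error by defining
$$\tilde g_k=p_k+\frac{\nu\|p_k\|}{\nu\|p_k\|+\varepsilon_k}\,e_k\qquad(0/0:=0).$$
Then $\tilde g_k-p_k$ obeys the error bound in force with $\varepsilon_k=0$. With $a=(1-\nu)/2$, we have
$$\mathbb E_k\|g_k-\tilde g_k\|\le\varepsilon_k,\qquad \mathbb E_k\|\tilde g_k\|^2\le4\|p_k\|^2,\qquad \mathbb P_k(\|\tilde g_k\|\ge a\|p_k\|)\ge a.\tag{8}$$
The last bound follows from Markov's inequality, since $\mathbb P_k(\|\tilde g_k-p_k\|>(1-a)\|p_k\|)\le\nu/(1-a)\le1-a$.

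**Theorem 1.** *Algorithm 1 satisfies $\mathbb E[\mathbf{Reg}_K]\le C\Lambda LR^2\Phi_m$ in each of the following cases:*

1. *$m=n-1$, under (A1′) with any $\nu<1$, or under (A1) with $\nu<\nu_n$;*
2. *$m=n$, under (A1) with any $\nu<1$.*

*Proof.* By (4) and (8), the regret in round $k$ is at most
$$\|p_k\|\le a^{-2}\,\mathbb E_k\min\{\|\tilde g_k\|,1\}\le a^{-2}\big(\mathbb E_k\min\{\|g_k\|,1\}+\varepsilon_k\big).$$
Let $J$ be the number of passes started, and let $\bar\rho=\mathbb E\rho_J$. Since $\sum_{r\le J}\rho_r^{1-m}\le mK\rho_J$, Lemma 2 yields
$$\mathbb E[\mathbf{Reg}_K]\le C(\Lambda K\bar\rho+V).\tag{9}$$

A pass that does not finish is the last one. Set $V_r=0$ for $r>J$. Lemma 3 and Markov's inequality give
$$\tfrac12\mathbb P(J\ge r)\le\mathbb P(J=r)+8\,\mathbb E[V_r]/\rho_r.$$
Multiplying by $\rho_r$ and summing over $r$, we obtain $\frac12\mathbb E\sum_{r\le J}\rho_r\le\bar\rho+8V$.

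Now $\sum_{r\le J}\rho_r\ge J\rho_J/2=K\rho_J^{m+1}/2$. Jensen's inequality therefore gives $K\bar\rho^{m+1}\le4\bar\rho+32V$, so
$$\bar\rho\le\max\{(8/K)^{1/m},\ (64V/K)^{1/(m+1)}\}.$$
Substituting into (9) and using $V\le\Phi_m$ completes the proof. ∎

## V. Lower Bounds for $\mathsf P_2$

Let $\mathcal X$ be the ball of diameter $R$ centered at the origin. The next lemma, proved in Appendix D, shows that a slight tilt of the gradient can conceal a loss proportional to the distance from the target.

**Lemma 4.** *Let $x,u\in\mathcal X$ with $\|x-u\|\ge\rho>0$. Let $q\in\mathbb S$ satisfy $\langle q,x-u\rangle\ge0$, let $0<s\le1/2$, and set $\delta=s\rho/4$. There is a convex function $f$ on $\mathbb R^n$, with 1-Lipschitz gradient and unique minimizer $u$, such that*
$$\|\nabla f(x)-\delta q\|\le2s\delta,\qquad\|\nabla f(x)\|\ge\delta,\qquad f(x)-f(u)\ge\tfrac12s\delta\|x-u\|.$$

**Theorem 2.** *For every learner, possibly randomized, there is an adversary with $\mathbb E[\mathbf{Reg}_K]\ge cLR^2\Phi_m$ in each of the following cases:*

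1. *$m=n-1$, under (A1′), and hence under (A1), with any $\nu>0$;*
2. *$m=n$, under (A1) with $\nu>\nu_n$.*

*Proof.* Set $\rho=c_0\max\{K^{-1/m},(V/K)^{1/(m+1)}\}$ for a small constant $c_0\le1/16$. In $\operatorname{span}(b_1,\dots,b_m)$, choose a $2\rho$-separated set $Z$ with $|Z|\ge c\rho^{-m}$. Place half of its points within $1/16$ of $\frac3{16}b_1$, and the other half within $1/16$ of $-\frac3{16}b_1$. Draw the target $u$ uniformly from $Z$.

*Uninformative feedback.* Suppose $\|x_k-u\|\ge\rho$. The adversary takes $f_k$ from Lemma 4, as follows.

In case 1, let $s=\nu/2$. Choose $q=b_n$ if $\langle b_n,x_k\rangle\ge0$ and $q=-b_n$ otherwise, and reveal $g_k=\delta q$. The lemma applies because $u\perp b_n$. It gives $\|e_k\|\le\nu\delta\le\nu\|p_k\|$.

In case 2, fix $\chi\in(\sqrt{1-\nu^2},\chi_n)$ and let $s=(\nu-\sqrt{1-\chi^2})/2$. Take a fresh pair $(U,q)$ satisfying (1), rotated so that the pole $b_n$ points along $x_k-u$. Use $q$ to define $f_k$, then draw $U$ given $q$, and reveal $g_k=\chi\delta U$. By (1),
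$$\mathbb E_k\|g_k-\delta q\|^2\le(1-\chi^2)\delta^2.$$
Minkowski's inequality gives $(\mathbb E_k\|e_k\|^2)^{1/2}\le(\sqrt{1-\chi^2}+2s)\delta\le\nu\|p_k\|$.

In both cases, the law of $g_k$ given the past and $x_k$ does not depend on $u$.

*Evasion.* If $\|x_k-u\|<\rho$, the adversary preserves this law using the larger of its two budgets.

- Using $W$, it moves the target to $u+2\rho b_1$ for this round and proceeds as above. The path length grows by at most $4\rho$.
- Using $E$, it takes $f_k(y)=\frac{s\delta}2\|y-u\|^2$ and draws $g_k$ from the same law. This requires only $\varepsilon_k=2\delta\le\rho$.

Thus $N_0=\lfloor V/(8\rho)\rfloor$ evasions are affordable. If another is needed, the adversary uses this quadratic with exact gradients in all remaining rounds.

*Counting.* Consider the process with unlimited evasions, and let $N$ be their number. In this process $(x_k)$ is independent of $u$. Each $x_k$ is at distance less than $\rho$ from at most one point of $Z$. Hence, for small $c_0$,
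$$\mathbb P(N>N_0)\le\frac{K}{|Z|(N_0+1)}\le\frac{CK\rho^m}{\max\{1,V/(8\rho)\}}\le\frac14.$$
The two halves of $Z$ are at least $1/4$ apart, so $\mathbb P(\|x_k-u\|\ge1/8)\ge1/2$ for every $k$.

The actual process agrees with the unlimited one on $\{N\le N_0\}$. Each round therefore has regret at least $s\delta/16$ with probability at least $1/4$. Summing gives $\mathbb E[\mathbf{Reg}_K]\ge s^2K\rho/256\ge c\Phi_m$. ∎

**Remark 1.** These losses have unique minimizers, so the lower bound holds for all three definitions of path length compared in [1, Remark 1]. In case 1, the whole instance can be fixed in advance if the learner is deterministic.

## VI. Implications of the Results

Theorems 1 and 2 show that, for every $0<\nu<1$, sublinear regret is attainable exactly when $W+E=o(K)$. The range of $\nu$ cannot be extended, since $\nu=1$ permits $g_k=0$ in every round.

The threshold is already visible in the plane with $W=E=0$. Under (A1), the minimax regret is at most polylogarithmic for $\nu<\nu_2$, and is $\Theta(\sqrt K)$ for $\nu>\nu_2$.

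### A. Gradient descent

The IOGD update is $x_{k+1}=\mathcal P_{\mathcal X}(x_k-\alpha_kg_k)$, where $\mathcal P_{\mathcal X}$ is the Euclidean projection. The following shows that [1] had to exclude biased relative errors for $\mathsf P_2$.

**Corollary 1.** *On the ball, under (A1′) with $W=E=0$, IOGD with any starting point and any step sizes can be forced to have $\mathbf{Reg}_K\ge\nu^2LR^2K/512$.*

*Proof.* Use the feedback of case 1 of Theorem 2 with $\rho=1/4$. Neither a step along $\pm b_n$ nor a projection changes the sign of $\langle b_1,x_k\rangle$. One of the targets $\pm b_1/4$ therefore stays at distance at least $1/4$ from every iterate. Each round costs at least $s\delta/8=\nu^2/512$. ∎

### B. Losses chosen in advance

Theorem 2 lets $f_k$ depend on $x_k$. Even without this freedom, the exponent of $K$ tends to one as the dimension grows. The proof is in Appendix D.

**Proposition 1.** *Let $d=\lfloor n/2\rfloor$. On the ball, under (A1′) with $W=E=0$, there is a random loss sequence, drawn before play, on which every randomized learner has $\mathbb E[\mathbf{Reg}_K]\ge cLR^2K^{1-2/d}$.*

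## VII. Conclusion and Future Work

A biased relative error changes the order of the dynamic regret for smooth convex losses. The rate depends on the dimension, and under mean-square errors its exponent jumps once, at $\nu_n$.

Three questions remain open: the rate at $\nu=\nu_n$, the logarithmic factor when $m=1$, and the exact exponent for randomized learners when losses are chosen in advance. The constants and computational cost of Algorithm 1 grow at least exponentially with $n$, so a practical version is also of interest.

## Appendix A: Proof of (2) and Lemma 1

*Proof of (2).* Let $U_n=\langle U,b_n\rangle$ and $\mu_n=\mathbb E\sqrt{1-U_n^2}$. Taking $q$ to be the normalized projection of $U$ on $b_n^\perp$ shows that $\chi_n\ge\mu_n$.

For any pair in (1), we have $\langle U,q\rangle\le1$ always, and $\langle U,q\rangle\le\sqrt{1-U_n^2}$ when $U_n<0$. Hence $\chi_n\le(1+\mu_n)/2$. Now (2) follows from $1-\frac1n\le\mu_n\le1-\frac1{2n}$ and $\mu_2=2/\pi$. ∎

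*Proof of Lemma 1.* Under (A1′), take $H(g,w)=\frac12\min\{0,\langle g,w\rangle+\nu\|g\|\}$. Properties (H1) and (H2) are immediate. If $p=0$, then $\tilde g=0$. Otherwise the angle between $\tilde g$ and $p$ is at most $\arcsin\nu$. In either case, $\langle p,w\rangle\ge0$ implies $H(\tilde g,w)=0$, which proves (H3).

Under (A1), put $\chi=\sqrt{1-\nu^2}>\chi_n$. Let $\Pi$ be the weakly compact convex set of laws on $\mathbb S\times\mathbb S_+$ with first marginal $\sigma$. For continuous $\lambda:\mathbb S_+\to[0,1]$, define
$$G(\pi,\lambda)=\mathbb E_\pi[\lambda(q)(\langle U,q\rangle-\chi)].$$
For each $\pi$, the quantity $\mathbb E_\pi[\langle U,q\rangle\mid q]-\chi$ is negative with positive probability. Approximating the indicator of that event by continuous functions shows that $\inf_\lambda G(\pi,\lambda)<0$. This infimum is upper semicontinuous in $\pi$, so its maximum over $\Pi$ is attained and is negative.

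Sion's theorem [14] allows the maximum and infimum to be exchanged for a separately continuous, separately affine function on two convex sets, one of them compact. So some $\lambda$ has $\max_\pi G(\pi,\lambda)<0$. Define
$$H_0(g)=\tfrac12\max_{q\in\mathbb S_+}\lambda(q)\big(\langle g,q\rangle-\chi\|g\|\big).$$
Taking $q$ to be a measurable maximizer at $g=U$ shows that $\int H_0\,d\sigma<0$. Moreover, $H_0$ is 1-Lipschitz and positively homogeneous.

Suppose $p\ne0$, $\langle p,b_n\rangle\ge0$ and $\mathbb E\|\tilde g-p\|^2\le\nu^2\|p\|^2$. Expanding the square gives
$$2\,\mathbb E\langle\tilde g,p\rangle\ge\mathbb E\|\tilde g\|^2+\chi^2\|p\|^2\ge2\chi\|p\|\,\mathbb E\|\tilde g\|.$$
Choosing $q=p/\|p\|$ in the maximum yields $\mathbb EH_0(\tilde g)\ge0$. The case $p=0$ is trivial.

Finally, let $H(g,w)$ be the uniform average of $H_0(Og)$ over orthogonal $O$ with $Ow=b_n$. This function satisfies (H1)–(H3). ∎

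## Appendix B: Proof of Lemma 2

*Number of cubes.* We first show that only $\mathcal O(h_j^{-m})$ level-$j$ cubes are ever active in a pass. This is clear for $m=n$.

For $m=n-1$, suppose a thinning traversal starts with $N$ active cubes and deactivates $\Delta$ of them. Each of the $N$ cubes is deactivated by abandonment, or is first in the chain of its reported direction, or deactivates a predecessor. A cube is the predecessor of at most $M$ others. Therefore
$$N\le(M+1)\Delta+C_1h_j^{1-n}.$$
While $N>2C_1h_j^{1-n}$, each traversal thus removes a fraction at least $1/(2M+2)$.

It follows that $2M+2$ traversals reduce at most $4C_1h_j^{1-n}$ cubes to at most $2C_1h_j^{1-n}$. These have at most $4C_1h_{j-1}^{1-n}$ children. The claim follows by induction from the root.

*Cost of a traversal.* Let $A^\circ(Q)$ be the sum of $\|g_k\|$ over all rounds of the traversal inside $Q$ except the last. Suppose $Q$ has level $j+i$ with $i\ge1$.

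A round counted in $A^\circ(Q)$ is either counted for a child or is the last round of a child. There are at most $2^n$ rounds of the second kind, and none of them triggered (7) for $Q$. Hence
$$A^\circ(Q)\le\sum_{Q'\text{ child of }Q}A^\circ(Q')+2^n\eta_i\big(A^\circ(Q)+D_i\big).$$
For $\beta_0\ge2^{n+2}$, we have $\prod_i(1-2^n\eta_i)\ge1/2$. Iterating the inequality gives
$$A^\circ(\text{root})\le2\sum_{Q\text{ of level }j}A^\circ(Q)+C\sum_{i\ge1}h_{j+i}^{-m}\,\eta_iD_i.$$

In a thinning traversal, each level-$j$ cube has $A^\circ(Q)\le D_0=\beta_j^3h_j$. In the holding traversal, these terms sum to at most $\beta_0\rho t$. Apart from this holding term,
$$A^\circ(\text{root})\le C\rho^{1-m}\,2^{j(1-m)}\Big(\beta_j^3+\beta_j^2\sum_{i=1}^{\ell}2^{i(1-m)}(i+1)^4\Big).$$

There are $\mathcal O(1)$ traversals per level. The sum over $j$ is $\mathcal O(\rho^{1-m})$ for $m\ge2$, and $\mathcal O(\ell^{10})=\mathcal O(\Lambda)$ for $m=1$. The last rounds of the traversals add $\mathcal O(\ell)$ to the truncated sum, which is absorbed in both cases. ∎

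## Appendix C: Proof of Lemma 3

Write $\rho=\rho_r$. Condition on the history up to the choice of the first target $u$ of the pass. Fix nested cubes $Q_0^\star\subset\dots\subset Q_\ell^\star$ containing $u$, one at each level.

Call a round *calm* if the part of $V_r$ accumulated up to and including that round is at most $\rho/8$. Calmness is determined before $e_k$ is drawn. All sums and products below run over calm rounds only. By (4), a calm round inside $Q_j^\star$ has
$$\|p_k\|\le2h_j.\tag{10}$$
By (8) and Markov's inequality, the event $\mathcal E=\{\sum\|g_k-\tilde g_k\|\le\rho\}$ has probability at least $7/8$.

If the pass finishes with all rounds calm, then one of the following occurs:

- (a) some $Q_l^\star$ is abandoned;
- (b) some $Q_j^\star$ is deactivated by a report;
- (c) the holding rule ends the visit to $Q_0^\star$.

We bound the probability that each occurs through calm rounds while $\mathcal E$ holds.

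**(a) Abandonment.** Fix a level-$j$ traversal and the cube $Q_{j+i}^\star$. For a round $k$ inside it, let $T_k$ be $D_i$ plus the sum of $\|\tilde g\|$ over the earlier such rounds. On $\mathcal E$, condition (7) implies
$$\|\tilde g_k\|>\eta_iT_k-2\rho\ge\eta_iT_k/2.$$
Since $\|p_k\|\le T_k$ by (10), the last bound in (8) gives
$$\mathbb E_k\left[\frac1{T_k}-\frac1{T_k+\|\tilde g_k\|}\right]\ge\frac{a^2\|p_k\|}{2T_k^2}.$$
Telescoping yields $\mathbb E\sum\|p_k\|/T_k^2\le2/(a^2D_i)$. By the second-moment bound in (8) and by (10), the probability of abandonment is at most
$$\mathbb E\sum\frac{16\|p_k\|^2}{\eta_i^2T_k^2}\le\frac{64h_{j+i}}{a^2\eta_i^2D_i}=\frac{64\eta_i}{a^2}.$$
The sum over $i$ is at most $C/\beta_j$.

**(b) A false report.** Fix a level-$j$ thinning traversal. At most $M$ pairs $(Q,w)$ have $Q_j^\star$ as the predecessor of $Q$ in its $w$-chain, and they are determined when the traversal begins. Fix one such pair.

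During the visit to $Q$, let $w_k$ be the unit vector along $x_Q-x_k^\star$. By (6), $\|w_k-w\|\le\gamma$. Define
$$X_k=H(\tilde g_k,w_k)+\gamma\|\tilde g_k\|.$$
Then $|X_k|\le2\|\tilde g_k\|$. Also, (4), (H3) and (8) give $\mathbb E_kX_k\ge\gamma a^2\|p_k\|$. Set
$$B=3\beta_j^2h_j,\qquad\kappa=\gamma a^3/16,\qquad\tau=\kappa/B,\qquad Y_k=(1-\tau X_k)\,\mathbf 1\{\|\tilde g_k\|\le B\}\ge0.$$

We claim that $\mathbb E_kY_k\le1$. If $\|p_k\|>B/a$, then (8) gives $\mathbb E_kY_k\le(1+2\kappa)(1-a)\le1$. Otherwise, the bound $Y_k\le1-\tau X_k+\tau^2X_k^2$ gives
$$\mathbb E_kY_k\le1-\tau\gamma a^2\|p_k\|+16\tau^2\|p_k\|^2\le1.$$
Hence the product of the $Y_k$ over the visit has expectation at most one.

Suppose that $\mathcal E$ holds and $Q$ reports $w$ in a calm round. The visit has $S\ge D_0=\beta_j^3h_j$, and (7) was never triggered. Therefore every $\|\tilde g_k\|\le2\eta_0D_0+\rho\le B$, and $\sum\|\tilde g_k\|\le2S$.

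By (H2), (5) and the choice of $w$, we have $\sum H(g_k,w)\le-4\gamma S$. Using (5) again, for large $\beta_0$,
$$\sum X_k\le-2\gamma S+2\rho\le-\gamma S,\qquad\sum X_k^2\le8BS.$$
Since $\log(1-z)\ge-z-z^2$ for $|z|\le1/2$,
$$\log\prod Y_k\ge\tau S(\gamma-8\kappa)\ge\kappa\gamma\beta_j/6.$$
Markov's inequality bounds the probability of (b) in this traversal by $Me^{-\kappa\gamma\beta_j/6}\le C/\beta_j$.

**(c) Leaving the target.** During the holding visit to $Q_0^\star$, (8) and (10) give $\mathbb E_k\|\tilde g_k\|^2\le16\rho^2$. Suppose $\mathcal E$ holds and the holding rule ends this visit after $t$ calm rounds. Then the martingale $\sum(\|\tilde g_k\|-\mathbb E_k\|\tilde g_k\|)$ exceeds $(\beta_0-5)\rho t$ at time $t$.

Apply Kolmogorov's maximal inequality on each range $2^l\le t<2^{l+1}$. The probability is at most
$$\sum_{l\ge0}\frac{32\cdot2^l}{(\beta_0-5)^24^l}=\frac{64}{(\beta_0-5)^2}.$$

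There are at most $2M+3$ traversals per level. The total probability is therefore at most
$$\frac18+C\sum_{j\ge0}\frac1{\beta_0(j+1)^2}+\frac{64}{(\beta_0-5)^2},$$
where $C$ does not depend on $\beta_0$. This is at most $1/2$ for large $\beta_0$. ∎

## Appendix D: Proof of Lemma 4 and Proposition 1

*Proof of Lemma 4.* Let $w=(x-u)/\|x-u\|$. Let $\psi$ be the even Huber function with $\psi(0)=0$ and $\psi'(t)=\min\{t/4,\delta\}$ for $t\ge0$. Define
$$f(y)=\psi(\langle q+sw,y-u\rangle)+\frac{s\delta}2\|y-u\|^2.$$
This function is convex with unique minimizer $u$. Its gradient has Lipschitz constant at most $\frac9{16}+s\delta\le1$.

Since $\langle q+sw,x-u\rangle\ge s\|x-u\|\ge4\delta$, we have
$$\nabla f(x)=\delta q+s\delta(1+\|x-u\|)w.$$
The first two claims follow from $\|x-u\|\le1$ and $\langle q,w\rangle\ge0$. The third follows from $\psi(t)\ge\delta t/2$ for $t\ge4\delta$. ∎

*Proof of Proposition 1.* Write $x=(x',x'')\in\mathbb R^d\times\mathbb R^{n-d}$. Set $\rho=c_0K^{-1/d}$ and $\delta=\rho^2$, with $c_0$ small. Draw $u'$ uniformly from the ball of radius $1/4$ in $\mathbb R^d$. Independently, draw each $z_k$ uniformly from the ball of radius $\rho$ in $\mathbb R^{n-d}$. Define
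$$\varphi_k(x)=\Big(\|x''-z_k\|+\frac\nu4\|x'-u'\|-\rho\Big)_+,\qquad f_k(x)=\min_y\Big\{\delta\varphi_k(y)+\frac12\|x-y\|^2\Big\}.$$

The Moreau envelope $f_k$ is convex and nonnegative, has a 1-Lipschitz gradient, and vanishes at $(u',0)$. Since $\varphi_k$ is 2-Lipschitz, $f_k\ge\delta\varphi_k-2\delta^2$. Moreover, $\nabla f_k(x)\in\delta\,\partial\varphi_k(y)$ for some $y$ with $\|y-x\|\le2\delta$.

Call round $k$ *good* if $\|x_k''-z_k\|\ge16\delta/\nu$ and $\|x_k'-u'\|\ge8\rho/\nu$. In a good round, reveal
$$g_k=\delta\Big(0,\frac{x_k''-z_k}{\|x_k''-z_k\|}\Big),\tag{11}$$
and otherwise reveal the exact gradient. In a good round, $\varphi_k$ is positive and differentiable at the corresponding $y$, so $\|p_k\|\ge\delta$. Each of the two blocks of $g_k-p_k$ has norm at most $\nu\delta/4$. Thus (A1′) holds.

Consider the process that always reveals (11). In it, $x_k$ is independent of $(u',z_k)$. Some round fails to be good with probability at most
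$$K\big((16\rho/\nu)^{n-d}+(32\rho/\nu)^d\big)\le1/4.$$
Also, $\|x_k'-u'\|\ge1/8$ with probability at least $1/2$.

The two processes agree when all rounds are good. Each round therefore has regret at least $\delta(\nu/32-\rho)-2\delta^2\ge c\delta$ with probability at least $1/4$. Summing over $k$ proves the claim. ∎
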